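\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsfonts,bm,amsthm}

\newcommand{\diag}{\hbox{\rm diag}}
\newcommand{\trace}{\hbox{\rm trace}}
\newcommand{\prom}{\operatorname{prom}}
\newcommand{\ones}{\bm 1}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{example}{Example}

\title{Peaks of the cut-edge centrality in an undirected graph}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The centrality of the cut-edges of a connected weighted graph, defined through Kemeny's constant, is viewed as a landscape, and the number of its peaks is studied. The prominences $\Pi_1\ge\Pi_2\ge\cdots$ of the peaks are compared with the relaxation times $\tau_1\ge\tau_2\ge\cdots$ of the random walk. For every graph, the first sequence is weakly majorized by the second, and $\Pi_2\le\tau_2$. For one-path graphs, $\Pi_k\le\tau_k$ for all $k$. For trees, $\Pi_{2k-2}\le\tau_k$ for all $k\ge2$. When weights and loops are allowed, the constant $1$ is optimal in the last two bounds, and for $k\ge3$ the ratio $\Pi_{2k-3}/\tau_k$ is unbounded on trees. A consequence for positive Camassa--Holm multipeakons is derived.
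\end{abstract}

\section{Introduction}
Let $G$ be a connected undirected graph on $n$ vertices, with positive weights and possibly with loops, and let $\kappa(G)$ be its Kemeny's constant. Building on \cite{abcmp}, Bini, Kirkland, Latouche and Meini \cite{bklm} measure the importance of a cut-edge $e$ by
\begin{equation}\label{eq:c}
c(e)=\kappa(G)-\kappa(\widehat G_1)-\kappa(\widehat G_2).
\end{equation}
Here $\widehat G_1$ and $\widehat G_2$ are the components left when $e$ is replaced by two loops, of the same weight as $e$, at its endpoints.

On an unweighted path, $c(e)$ rises to a single maximum and then falls \cite[Section 5]{bklm}. This fails in general: a tree formed by three equal branches of length at least $7$ has a separate peak on each branch (Example~\ref{ex:spider}). It is then natural to ask how many peaks the centrality can have, and how deep the valleys between them can be.

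In this contribution, we answer in terms of the spectrum. Let $\lambda_1\le\cdots\le\lambda_{n-1}<\lambda_n=1$ be the eigenvalues of the random walk. Define the \emph{relaxation times} $\tau_k=1/(1-\lambda_{n-k})$ for $k<n$, and set $\tau_k=0$ for $k\ge n$. The \emph{prominence} of a peak is, as in topography, the least height that one must lose in order to walk from it to a higher peak. The prominence of the highest peak is its height. Let $\Pi_1\ge\Pi_2\ge\cdots$ be the prominences. In this notation, the upper bound of \cite[Theorem 4]{bklm} reads $\Pi_1\le\tau_1$.

As a first result, we prove that for every graph
\[
\Pi_1+\cdots+\Pi_k\le\tau_1+\cdots+\tau_k\quad(k\ge1),\qquad \Pi_2\le\tau_2 .
\]
Thus no valley is deeper than $\tau_2$, and the centrality is nearly unimodal whenever $\tau_2$ is small compared with its maximum.

Then we bound each prominence separately:
\[
\Pi_k\le\tau_k\ \hbox{ for one-path graphs},\qquad
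\Pi_{2k-2}\le\tau_k\ \ (k\ge2)\ \hbox{ for trees}.
\]
In other words, suppose that exactly $N\ge1$ relaxation times exceed a threshold $\theta>0$. Then a one-path graph has at most $N$ peaks of prominence greater than $\theta$, and a tree has at most $2N-1$. Both counts are attained by weighted graphs with loops. The bound for trees is the main result. It cannot be brought closer to the one for paths even at the cost of a constant, since $\Pi_{2k-3}/\tau_k$ is unbounded for every $k\ge3$.

As a byproduct, we find that the centralities of a one-path graph are the heights of a Camassa--Holm multipeakon at its particles. It follows that the $k$th most prominent crest of a positive multipeakon is never more prominent than the $k$th tallest of the solitons into which the wave resolves.

The closest earlier results concern one edge at a time. Besides \cite{bklm}, these are the formula of \cite{bdkm} for the variation of Kemeny's constant under stochastic complementation, and the Rayleigh quotient representation of \cite{bmp}. Compression and interlacing are used in \cite{abiad} to bound Kemeny's constant itself. Prominences are the bar lengths of a persistence barcode, and the idea of bounding the number of long bars by spectral data appears in \cite{pps,bppss}, for combinations of eigenfunctions on manifolds and up to multiplicative constants. Counting eigenvalues of a tree from the leaves inwards is classical, see \cite{berk}. We know of no earlier bound on the number or prominence of the secondary peaks of $c$.

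The paper is arranged as follows. Section~\ref{sec:prel} contains the definitions and a decomposition of the graph along valleys. Section~\ref{sec:gen} deals with general graphs. Section~\ref{sec:branch} develops tools for trees, which are applied to one-path graphs in Section~\ref{sec:path} and to arbitrary trees in Section~\ref{sec:tree}. Section~\ref{sec:ex} gives examples, and Section~\ref{sec:conc} draws conclusions.

\section{Preliminaries}\label{sec:prel}
Let $A$ be the adjacency matrix of $G$, let $P=\diag(A\ones)^{-1}A$, and let $\pi$ be the stationary vector. We call $\pi_i$ the \emph{mass} of vertex $i$ and $r_g=1/(\pi_ip_{ij})$ the \emph{resistance} of the edge $g=\{i,j\}$, $i\ne j$. Loops are not counted as edges. We set
\[
\langle x,y\rangle=\sum_i\pi_ix_iy_i,\qquad
\mathcal E(x)=\langle x,(I-P)x\rangle=\sum_{g=\{i,j\}}\frac{(x_i-x_j)^2}{r_g}.
\]
The inverse $Z$ of $I-P$ on $\ones^\perp$ is self-adjoint, with eigenvalues $\tau_1,\ldots,\tau_{n-1}$ and trace $\kappa(G)$. For $0<x<1$ we write
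\[
v(x)=x(1-x),\qquad \omega(x)=\frac{x}{1-x},\qquad \sigma(x)=x^2+(1-x)^2=1-2v(x).
\]

\subsection{The centrality as a Rayleigh quotient}
Let $S_1,S_2$ be the two \emph{sides} of a cut-edge $e$, that is, the vertex sets of $\widehat G_1,\widehat G_2$. Let $U_i$ be the space of vectors in $\ones^\perp$ supported on $S_i$, and let
\[
u_e=\frac{\ones_{S_1}-\pi(S_1)\ones}{\sqrt{v(\pi(S_1))}}.
\]
Then $\ones^\perp$ is the orthogonal sum of $U_1$, $U_2$ and the line spanned by the unit vector $u_e$. The first claim below also follows from \cite[Theorem 3.3]{bdkm} and \cite[Theorem 3]{bklm}.

\begin{lemma}\label{lem:ray}
We have $c(e)=\langle u_e,Zu_e\rangle$, and $ZU_1$ is orthogonal to $U_2$.
\end{lemma}
\begin{proof}
Let $\widehat P_1$ be the walk on $\widehat G_1$. Its stationary vector is proportional to the restriction of $\pi$. Given $\phi\in U_1$, solve $(I-\widehat P_1)x=\phi$ on $S_1$, and extend $x$ to $S_2$ by its value at the endpoint of $e$. Then $(I-P)x=\phi$, so $Z\phi-x$ is constant. Hence $Z\phi\perp U_2$, and the compression of $Z$ to $U_1$ has trace $\kappa(\widehat G_1)$. The same holds for $U_2$, and the claim follows from \eqref{eq:c}.
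\end{proof}

\subsection{Peaks and valleys}
The \emph{route} $[e,e']$ between two cut-edges consists of $e$, $e'$ and the cut-edges that separate them. Order the cut-edges by centrality, breaking ties arbitrarily, and write $e'\succ e$ if $e'$ is higher. The highest edge has prominence $c(e)$. For any other cut-edge,
\[
\prom(e)=c(e)-\max_{e'\succ e}\ \min_{f\in[e,e']}c(f).
\]
A \emph{peak} is a cut-edge of positive prominence. The sequence $\Pi_1\ge\Pi_2\ge\cdots$ lists the prominences, followed by zeros.

\begin{lemma}\label{lem:valley}
Suppose that $\Pi_M>0$, and select $M$ peaks with prominences $\Pi_1,\ldots,\Pi_M$. There are $M-1$ other cut-edges, called \emph{valleys}, whose removal leaves $M$ \emph{pieces}, each containing one selected peak, such that:
\begin{itemize}
\item[(a)] if the valley $f$ has an endpoint in the piece of the peak $e$, then $c(f)\le c(e)-\Pi_M$, and $c(f)\le c(g)$ for all $g\in[e,f]$;
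\item[(b)] $\sum_{\rm peaks}c(e)-\sum_{\rm valleys}c(f)\ge\Pi_1+\cdots+\Pi_M$, where the first sum is over the selected peaks.
\end{itemize}
\end{lemma}
\begin{proof}
We remove valleys one at a time. Suppose that the set $\mathcal I$ of selected peaks in some current component has at least two elements. Let $f$ minimize $c$ over all routes between elements of $\mathcal I$.

Each such route $[e,e']$ contains an edge of centrality at most $\min(c(e),c(e'))-\Pi_M$. So $c(f)\le c(e)-\Pi_M$ for all $e\in\mathcal I$, and $f$ splits $\mathcal I$ into two nonempty parts. Every route $[e,f]$ with $e\in\mathcal I$ lies in a route between the two parts. This gives (a).

If $e'\succ e''$ are the highest peaks of the two parts, then $\prom(e'')\le c(e'')-c(f)$. Every selected peak except the highest plays the role of $e''$ exactly once, which gives (b).
\end{proof}

\section{Peaks in general graphs}\label{sec:gen}
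\begin{theorem}\label{th:gen}
For every connected graph, $\Pi_2\le\tau_2$, and $\sum_{i\le k}\Pi_i\le\sum_{i\le k}\tau_i$ for all $k\ge1$.
\end{theorem}
\begin{proof}
For the second claim we may assume $\Pi_k>0$. Apply Lemma~\ref{lem:valley} with $M=k$, and define on $\ones^\perp$ the self-adjoint operator $Q$ by
\[
\langle\phi,Q\phi\rangle=\sum_{\rm peaks}\langle\phi,u_e\rangle^2-\sum_{\rm valleys}\langle\phi,u_f\rangle^2 .
\]
Fix a piece $V_e$ with peak $e$. For each adjacent valley $f$, let $S_f$ be the side of $f$ not containing $V_e$. The vector $u_e$ is constant on every $S_f$. Projecting $\phi$ onto the vectors with this property gives
\[
\langle\phi,u_e\rangle^2\le\sum_{i\in V_e}\pi_i\phi_i^2+\sum_f\frac{\langle\phi,\ones_{S_f}\rangle^2}{\pi(S_f)} .
\]
Sum over the pieces. Each valley contributes once for each of its sides, and since $\phi\perp\ones$ these two terms add up to $\langle\phi,u_f\rangle^2$. Hence $Q\preceq I$.

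The positive part $Q_+$ of $Q$ therefore has norm at most $1$, and it has rank at most $k$. By Lemmas~\ref{lem:ray} and~\ref{lem:valley}(b),
\[
\sum_{i\le k}\Pi_i\le\trace(QZ)\le\trace(Q_+Z)\le\sum_{i\le k}\tau_i .
\]

For the first claim, assume $\Pi_2>0$ and take $M=2$. Let $U_1,U_2$ be the spaces attached to the valley $f$, and let $e_i$ be the peak on side $i$. Since $u_{e_i}$ is constant on the opposite side, $u_{e_i}=au_f+by_i$ with $a^2+b^2=1$ and a unit vector $y_i\in U_i$. The triangle and Cauchy--Schwarz inequalities give $c(e_i)\le c(f)+\langle y_i,Zy_i\rangle$. So $\langle y_i,Zy_i\rangle\ge\Pi_2$ for $i=1,2$. The vectors $y_1,y_2$ are orthogonal and $Z$-orthogonal, whence $\tau_2\ge\Pi_2$.
\end{proof}

\section{Branches of a tree and eigenvalue counts}\label{sec:branch}
From now on $G$ is a tree and $\theta>0$ is fixed.

\subsection{Branches}
A \emph{network} is a tree with masses and resistances. We will use subtrees of $G$ in which the masses of a few vertices have been changed. For a vertex $w$, let $S_{g,w}$ be the side of the edge $g$ not containing $w$, and put
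\[
\Gamma_w(\phi)=\sum_g r_g\Bigl(\sum_{i\in S_{g,w}}\pi_i\phi_i\Bigr)^2 .
\]
This is the energy of the flow that carries the charges $\pi_i\phi_i$ to $w$. In $G$, it equals $\langle\phi,Z\phi\rangle$ when $\phi\perp\ones$. Set $h_w=\Gamma_w(\ones)$, computed in $G$, and
\[
F(\alpha,h;x)=\frac{\alpha}{\omega(x)}+(h-\alpha)\omega(x)=\frac{(1-2x)\alpha+x^2h}{v(x)}
=\frac\alpha x+\frac{h-\alpha}{1-x}-h .
\]
For $0\le\alpha\le h$ and $h>0$, this function is strictly convex in $x$. It is nondecreasing in $\alpha$ if $x\le\frac12$, and nonincreasing in $\alpha$ if $x\ge\frac12$. Its slope between $x$ and $z$ is
\begin{equation}\label{eq:slope}
\frac{F(\alpha,h;z)-F(\alpha,h;x)}{z-x}=\frac{h-\alpha}{(1-x)(1-z)}-\frac{\alpha}{xz},
\end{equation}
which decreases with $\alpha$.

Let $S$ be a side of $e$, of mass $t$. Then $v(t)c(e)=\Gamma_w(\ones_S-t\ones)$ for every $w$. The bilinear form of $\Gamma_w$ has nonnegative coefficients, so $\Gamma_w(\ones_S,\ones)\ge\Gamma_w(\ones_S)$. Expanding the square gives
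\begin{equation}\label{eq:up}
c(e)\le F(\Gamma_w(\ones_S),h_w;t),\quad\hbox{with equality if $w$ is an endpoint of $e$.}
\end{equation}

A \emph{branch} $B$ with root $w$ consists of some components of $G-w$, the edges joining them to $w$, and $w$ itself with a portion of its mass. The remaining components and mass form the complementary branch $\bar B$. We denote by $m_B$ the mass of $B$ and set
\[
\alpha_B=\Gamma_w(\ones_B),\qquad \beta_B=h_w-\alpha_B=\alpha_{\bar B},\qquad F_B(x)=F(\alpha_B,h_w;x),
\]
\[
L_B=\alpha_B/\omega(m_B),\qquad R_B=\beta_B\,\omega(m_B),\qquad c_B=L_B+R_B=F_B(m_B).
\]
The minimum point $x_B^*$ of $F_B$ is given by $\omega(x_B^*)^2=\alpha_B/\beta_B$.

A side $S$ of $e$ is regarded as a branch rooted at its endpoint of $e$, and then $c_S=c(e)$. We write $B\subset B'$ if $B'$ contains the edges and the mass of $B$, and the root of $B'$ is the root of $B$ or lies outside $B$. In this case $B'\setminus B$ is the network left after removing the edges, the non-root vertices and the mass of $B$.

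\subsection{Counting relaxation times}
For a network $\Omega$ with real masses, let
\[
q_\Omega(x)=\sum_{i\in\Omega}\pi_ix_i^2-\theta\,\mathcal E_\Omega(x),\qquad N(\Omega)=n_+(q_\Omega)-1,
\]
where $n_+$ is the positive index of inertia. Then $N:=N(G)$ is the number of relaxation times greater than $\theta$. If $\Omega$ has a root, $N(\Omega,\mu)$ denotes the count after the real mass $\mu$ has been added at the root. The index of $q_\Omega$ on the vectors vanishing at the root is denoted by $N^\circ(\Omega)$.

We use three rules.
\begin{itemize}
\item[(R1)] $N(\Omega,\mu)$ is nondecreasing in $\mu$, and equals $N^\circ(\Omega)-1$ or $N^\circ(\Omega)$.
\item[(R2)] If $\Omega$ is obtained by identifying a vertex of $\Omega_1$ with a vertex of $\Omega_2$ and adding their masses, then $N(\Omega)\ge N(\Omega_1)+N(\Omega_2)$.
\item[(R3)] Let $B_1,\ldots,B_d\subset B$ be branches with no edge or mass in common. Then $N(B,\mu)\ge\sum_iN^\circ(B_i)-1$ for all $\mu$. Moreover, $N(B,\mu)\ge\sum_iN(B_i,\mu_i)$ whenever $\sum_i\mu_i\le\mu+m_B-\sum_im_{B_i}$.
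\end{itemize}
Rules (R1) and (R2) hold because one linear constraint lowers the index by at most one. For (R3), restrict the form to the vectors that vanish, respectively are constant, outside the non-root vertices of the $B_i$, and in the second case apply (R2).

\begin{lemma}\label{lem:dual}
Let $\Omega$ have nonnegative masses, not all zero, and root $w$. Let $\phi$ be a vector on $\Omega$, let $\bar\phi=\sum_i\pi_i\phi_i$, and let $\mu>0$.
\begin{itemize}
\item[(a)] If $N(\Omega,\mu)\le0$, then $\Gamma_w(\phi)\le\theta(\|\phi\|^2+\bar\phi^2/\mu)$. If $N(\Omega)\le0$ and $\bar\phi=0$, then $\Gamma_w(\phi)\le\theta\|\phi\|^2$.
\item[(b)] If $N(\Omega,-\mu)=-1$, then $\Gamma_w(\phi)\le\theta(\|\phi\|^2-\bar\phi^2/\mu)$.
\end{itemize}
\end{lemma}
\begin{proof}
Let $U$ be the potential of the flow, with $U_w=0$. Then $\Gamma:=\Gamma_w(\phi)=\mathcal E_\Omega(U)=\langle\phi,U\rangle$. Let $x=U+a\ones$.

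For (a), choose $a$ so that $x$ has mean zero when the mass $\mu$ is included. Then $x$ is orthogonal to $\ones$ for the form $q_\Omega+\mu x_w^2$. This form is positive at $\ones$ and has index at most one, so $\|x\|^2+\mu a^2\le\theta\Gamma$. Now apply the Cauchy--Schwarz inequality to $\Gamma=\langle\phi,x\rangle-\bar\phi a$. The second statement is proved in the same way with $\mu=0$.

For (b), take $a=\theta\bar\phi/\mu$, and let $K=\langle\phi,x\rangle=\Gamma+\theta\bar\phi^2/\mu$. Then $\|x\|^2\le\mu a^2+\theta\Gamma=\theta K$, so $K^2\le\theta K\|\phi\|^2$.
\end{proof}

\subsection{The cost of an ascent}
The next lemma shows that a rise of the centrality forces energy into the region where it occurs.

\begin{lemma}\label{lem:asc}
Let $B\subset B'$ be branches with roots $y$ and $w$, and let $t=m_{B'}<1$. Let $0<s\le\min(m_B,x_B^*)$ with $s<t$, and suppose that $c_{B'}>F_B(s)+\theta$. Let $T$ be $B'\setminus B$ with the mass $m_B-s$ added at $y$, so that $T$ has mass $\delta=t-s$. Then $\varrho=\Gamma_w(\ones_T)/\delta^2-\theta/\delta$ satisfies
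\begin{equation}\label{eq:asc}
2v(t)\varrho>L_{B'}-R_{B'}-\theta(1-2t).
\end{equation}
The same holds for $B$ empty, that is, for $T=B'$ and $\delta=t$, provided that $c_{B'}>\theta$.
\end{lemma}
\begin{proof}
If $B$ is empty, then $2v(t)\varrho=2L_{B'}-2\theta(1-t)$. This exceeds the right-hand side of \eqref{eq:asc} by $c_{B'}-\theta$.

Otherwise, for an edge $g$ of $T$ let $X_g=\pi(S_{g,w})$, computed in $G$. Let $J_g=1$ if $g$ lies between $y$ and $w$, and $J_g=0$ if not. Summing over the edges of $T$,
\[
\sum r_gX_g^2=\alpha_{B'}-\alpha_B,\qquad \sum r_g(X_g-J_g)^2=\beta_B-\beta_{B'},
\]
and $\sum r_g(X_g-sJ_g)^2=\Gamma_w(\ones_T)$. We use the identity
\[
(X-sJ)^2=\frac{v(s)}{v(t)}(X-tJ)^2+\delta\Bigl(\frac{1-s}{t}X^2-\frac{s}{1-t}(X-J)^2\Bigr)
\]
and discard its first term on the right. Put $a=(1-s)t$, $b=s(1-t)$, $L=\alpha_B/\omega(s)$ and $R=\beta_B\omega(s)$. We obtain
\begin{align*}
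v(t)\,\Gamma_w(\ones_T)/\delta&\ge a(L_{B'}-R)+b(R_{B'}-L)\\
&=\frac{a+b}2\bigl(c_{B'}-F_B(s)\bigr)+\frac{a-b}2\bigl(L_{B'}-R_{B'}+L-R\bigr).
\end{align*}
Here $L\ge R$, because $s\le x_B^*$. Since $a-b=\delta$ and $a+b=2v(t)-\delta(1-2t)$, inequality \eqref{eq:asc} follows.
\end{proof}

\section{Peaks in one-path graphs}\label{sec:path}
\begin{theorem}\label{th:path}
For a one-path graph with arbitrary positive weights and loops, $\Pi_k\le\tau_k$ for all $k\ge1$.
\end{theorem}
\begin{proof}
Let $0<\theta<\Pi_k$. Let $e_1,f_1,e_2,\ldots,f_{k-1},e_k$ be the peaks and valleys of Lemma~\ref{lem:valley}, from left to right. A \emph{left branch} at a vertex $y$ consists of everything to the left of $y$, together with a portion of the mass of $y$. All left branches at $y$ have the same function $F_y$ and the same minimum point $x_y^*$.

We first move each valley into a vertex. Let $y,y'$ be the left and right endpoints of $f_j$. Let $m^-<m<m^+$ be the masses to the left of the preceding edge, of $f_j$, and of the following edge. By Lemma~\ref{lem:valley}(a),
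\[
F_y(m^-)\ge F_y(m)=c(f_j)=F_{y'}(m)\le F_{y'}(m^+).
\]
So $x_y^*>m^-$ and $x_{y'}^*<m^+$. Also $x_y^*<x_{y'}^*$, since crossing an edge increases $\alpha$ and decreases $\beta$. Hence $x_y^*\in(m^-,m]$ or $x_{y'}^*\in(m,m^+)$.

In either case there is a left branch $B_j$, rooted at $y$ or $y'$, with $m_{B_j}=x_{B_j}^*$ and $c_{B_j}\le c(f_j)$. The complement $\bar B_j$ has the same two properties. These branches cut $G$ into $k$ networks $\Omega_1,\ldots,\Omega_k$, and $\Omega_j$ contains $e_j$.

Let $S$ be the left side of $e_j$. Apply Lemma~\ref{lem:asc} to $B_{j-1}\subset S$ and to $\bar B_j\subset\bar S$, with $s$ equal to the mass of the smaller branch. The branches $B_0$ and $\bar B_k$ are taken to be empty. We obtain $T,\delta,\varrho$ and $T',\delta',\varrho'$, where $T$ and $T'$ make up $\Omega_j$.

Since $L_{\bar S}=R_S$, $R_{\bar S}=L_S$ and $m_{\bar S}=1-m_S$, the two right-hand sides of \eqref{eq:asc} are opposite. So $\varrho+\varrho'>0$. The vector $\phi=\ones_T/\delta-\ones_{T'}/\delta'$ has mean zero, and at the root $w$ of $S$
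\[
\Gamma_w(\phi)-\theta\|\phi\|^2=\varrho+\varrho'>0.
\]
By Lemma~\ref{lem:dual}(a), $N(\Omega_j)\ge1$. By (R2), $N\ge k$, that is, $\tau_k>\theta$.
\end{proof}

For any tree, choose a side $S_e$ of each edge and let $K_{eg}=\pi(S_e\cap S_g)-\pi(S_e)\pi(S_g)$. The identity $\langle\phi,Z\phi\rangle=\Gamma_w(\phi)$ shows that
\begin{equation}\label{eq:gram}
c(e)=\sum_gr_g\frac{K_{eg}^2}{K_{ee}},\qquad
\tau_1,\ldots,\tau_{n-1}\hbox{ are the eigenvalues of }\bigl(\sqrt{r_er_g}\,K_{eg}\bigr).
\end{equation}
Any positive masses of sum $1$ and any positive resistances come from a weighted tree with loops, once the resistances are multiplied by a large constant. This multiplies all the $c(e)$, $\Pi_k$ and $\tau_k$ by the same constant.

For a one-path graph, let $m_i$ be the mass to the left of the $i$th edge. Put $q_i=\log\omega(m_i)$ and $p_i=r_iv(m_i)$. Then the $i$th edge has centrality $u(q_i)$ and the $\tau_k$ are the eigenvalues of $\Lambda$, where
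\begin{equation}\label{eq:peakon}
u(x)=\sum_jp_j\,{\rm e}^{-|x-q_j|},\qquad \Lambda=\bigl(\sqrt{p_ip_j}\,{\rm e}^{-|q_i-q_j|/2}\bigr).
\end{equation}
Up to a common factor in the $p_j$, all $p_j>0$ and all $q_1<q_2<\cdots$ occur.

The function $u$ is a positive multipeakon of the Camassa--Holm equation $u_t-u_{xxt}+3uu_x=2u_xu_{xx}+uu_{xxx}$ \cite{ch}. We recall from \cite{bss} that such a solution is global and that the eigenvalues of $\Lambda$ are conserved. As time tends to infinity, the distances between the $q_j$ diverge and the $p_j$ tend to these eigenvalues.

\begin{corollary}
For a positive multipeakon solution, the supremum over time of the $k$th largest prominence among the local maxima of $u$ equals the $k$th largest asymptotic amplitude.
\end{corollary}
\begin{proof}
At a fixed time, insert a term with $p=\varepsilon$ at each local minimum of $u$, and apply Theorem~\ref{th:path}. Then let $\varepsilon\to0$, using that the ordered prominences depend continuously on the heights \cite{ceh}. This gives the upper bound. It is approached as time tends to infinity.
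\end{proof}

\section{Peaks in trees}\label{sec:tree}
\begin{theorem}\label{th:tree}
For a tree with arbitrary positive weights and loops, $\Pi_{2k-2}\le\tau_k$ for all $k\ge2$.
\end{theorem}

Fix $M\ge2$ and $0<\theta<\Pi_M$, and take the peaks, valleys and pieces of Lemma~\ref{lem:valley}. In this section ``peak'' means selected peak. We prove that
\begin{equation}\label{eq:goal}
2N\ge M+1,
\end{equation}
which for $M=2k-2$ gives $\tau_k>\theta$.

On a tree, a peak need not account for a whole relaxation time. We therefore count in halves, by recording also the relaxation time that a branch would gain from a suitable extra mass at its root.

\subsection{Counting in halves}
Root $G$ at a centroid, that is, a vertex whose removal leaves components of mass at most $\frac12$. The \emph{lower side} of an edge is the one not containing the centroid. A \emph{lower branch} is a branch of positive mass contained in a lower side.

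Moving up across an edge $g$ whose lower side has mass $x$ changes $h_w$ by $r_g(2x-1)\le0$. The function $v\sigma$ increases on $(0,\frac12]$. For a lower branch $B$ with root $w$, define
\[
\mu_B=\sqrt{\theta\,v(m_B)\sigma(m_B)/h_w},\qquad \Phi(B)=N(B,0)+N(B,\mu_B).
\]
Then $B\subset B'$ implies $\mu_B\le\mu_{B'}$. By (R1), the two terms of $\Phi(B)$ differ by at most one.

\begin{lemma}\label{lem:add}
Let $B_1,\ldots,B_d$ be lower branches with no edge or mass in common.
\begin{itemize}
\item[(a)] If they are contained in a lower branch $B$, then $\Phi(B)\ge\sum_i\Phi(B_i)$.
\item[(b)] We have $2N\ge\sum_i\Phi(B_i)$, unless exactly one $\Phi(B_i)$ is odd, in which case $2N\ge\sum_i\Phi(B_i)-1$.
\end{itemize}
\end{lemma}
\begin{proof}
Let $a=\sum_iN(B_i,0)$, and let $b$ be the number of odd $\Phi(B_i)$. Then $\sum_i\Phi(B_i)=2a+b$ and $\sum_iN^\circ(B_i)\ge a+b$. By (R3), both $N(B,0)$ and $N$ are at least $a+\max(b-1,0)$. If $b\ge1$, placing the mass $\mu_B$ on one odd branch gives $N(B,\mu_B)\ge a+1$.
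\end{proof}

\begin{lemma}\label{lem:leaf}
Let $C$ be any branch, $e$ an edge of $C$, and $m_C\le m<1$. If $c(e)>F_C(m)+\theta$, then $N(C,m-m_C)\ge1$.
\end{lemma}
\begin{proof}
Let $w$ be the root of $C$, and let $S$ be the side of $e$ not containing $w$, of mass $t$. Let $X,Y$ be the flows of $\ones_S,\ones_C$ to $w$, and let $|\cdot|^2$ denote energy. Then
\[
v(t)c(e)=|X-tY|^2+t^2\beta_C,\qquad v(m)F_C(m)=|(1-m)Y|^2+m^2\beta_C .
\]
On $C$ with the mass $m-m_C$ added at $w$, the vector $\ones_S-(t/m)\ones$ has mean zero and squared norm $t-t^2/m$. If the claim fails, Lemma~\ref{lem:dual}(a) gives $|X-(t/m)Y|^2\le\theta(t-t^2/m)$. By the triangle inequality,
\[
\sqrt{v(t)c(e)}\le\sqrt{\theta(t-t^2/m)}+\sqrt{F_C(m)\,t^2(1-m)/m}.
\]
Since $t-t^2/m+t^2(1-m)/m=v(t)$, the Cauchy--Schwarz inequality gives $c(e)\le\theta+F_C(m)$, a contradiction.
\end{proof}

The choice of $\mu_B$ is explained by the next lemma.

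\begin{lemma}\label{lem:desc}
Let $C$ be a lower branch with root $w$. Let $e$ be an edge of $C$ with lower side $S$ of mass $t$, and put $\gamma=\Gamma_w(\ones_S)$. Suppose that $c(e)>F_C(m)+\theta$ for some $m\in(t,\frac12]$. Then
\begin{equation}\label{eq:drop}
F(\gamma,h_w;t)-F(\gamma,h_w;m)>\theta .
\end{equation}
Moreover, let $T$ and $\delta$ be as in Lemma~\ref{lem:asc} for $B'=S$, where either $B$ is empty or $B,s$ satisfy the hypotheses of that lemma. Then
\begin{equation}\label{eq:desc}
\Gamma_w(\ones_T)>\theta(\delta+\delta^2/\mu_C).
\end{equation}
\end{lemma}
\begin{proof}
Inequality \eqref{eq:drop} follows from \eqref{eq:up} and $\gamma\le\alpha_C$.

Write $v,\sigma,\omega$ for the values of these functions at $t$. Let $\bar r$ be the total resistance between the root of $S$ and $w$. Then $\gamma=\alpha_S+t^2\bar r$. Every edge on this path has a lower side of mass at least $t$, so $h_w\ge\alpha_S+\beta_S+(2t-1)\bar r$. Hence $L=\gamma/\omega$ and $R=(h_w-\gamma)\omega\ge0$ satisfy
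\[
L=L_S+v\bar r,\qquad R\ge R_S-v\bar r .
\]
The number $\varrho=\Gamma_w(\ones_T)/\delta^2-\theta/\delta$ exceeds its counterpart in Lemma~\ref{lem:asc} by $\bar r$. So, with $W=L-R-\theta$, inequality \eqref{eq:asc} gives
\[
2v\varrho>W+2t\theta .
\]

Let $x=\omega/\omega(m)\in[\omega,1)$. Then \eqref{eq:drop} reads $(1-x)(L-R/x)>\theta$, that is,
\[
W>R\,\frac{1-x}{x}+\theta\,\frac{x}{1-x}.
\]
Therefore $W^2\ge4\theta R$ and $W\ge\theta t/(1-2t)$. With $\chi=t^2/\sigma$ we have $vh_w/\sigma=R+\chi(W+\theta)$, and thus
\[
(W+2t\theta)^2-4\theta vh_w/\sigma=(W^2-4\theta R)+4\theta\bigl((t-\chi)W-(\chi-t^2)\theta\bigr).
\]
This is nonnegative, because $t-\chi=v(1-2t)/\sigma$, $\chi-t^2=2t^2v/\sigma$ and $2t\le1$. It follows that $\varrho>0$ and $\varrho^2>\theta h_w/(v\sigma)\ge\theta^2/\mu_C^2$, which is \eqref{eq:desc}.
\end{proof}

\subsection{Induction over the valleys}
\begin{proposition}\label{prop:ind}
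Let $B$ be the lower side of a valley $f$, and suppose that $B$ contains $j$ peaks. Put $m=m_B$ and $s=\min(m,x_B^*)$. Then at least one of the following holds, with $k$ an integer.
\begin{itemize}
\item[(S1)] $\Phi(B)\ge j+2$.
\item[(S2)] $j=2k-1$ and $N(B,s-m)\ge k$.
\item[(S3)] $j=2k-2$, and there is $\eta\in(0,\mu_B]$ such that $N(B,\eta)\ge k$ and
\begin{equation}\label{eq:s3}
F_B(m+\delta)\le c(f)+\theta\delta/\eta\quad\hbox{for }0\le\delta\le\min(\eta,\tfrac12-m).
\end{equation}
\end{itemize}
In all cases $\Phi(B)\ge j+1$.
\end{proposition}

We first record how \eqref{eq:s3} is used.

\begin{lemma}\label{lem:odd}
Let $f$ and $B$ satisfy (S3), and let $y$ be the root of $B$. Let $e\ne f$ be an edge outside $B$ with lower side $S$. Suppose that the set $T$ of vertices of $S$ outside $B$, of mass $\delta$, satisfies $\Gamma_y(\ones_T)\le\theta\delta(1-\delta/\eta)$. Then $c(e)\le c(f)+\theta$.
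\end{lemma}
\begin{proof}
Put $b=\Gamma_y(\ones_T)/\delta$. Then $\delta\le\eta$ and $b+\theta\delta/\eta\le\theta$.

If $S$ contains $B$, then $\Gamma_y(\ones_S)=\alpha_B+\delta b$, and \eqref{eq:up} gives $c(e)\le F_B(m+\delta)+b$. Otherwise $S=T$, and \eqref{eq:up} gives $c(e)\le h_y\omega(\delta)+b\le F_B(\max(m,\delta))+b$. In both cases the argument of $F_B$ lies in $[m,m+\delta]$ and is at most $\frac12$, so \eqref{eq:s3} applies.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:ind}]
The last claim follows from (R1). We prove the rest by induction on $j$.

Let $w$ be the root of $B$, and let $e$ be the peak of the piece containing $w$. Let $S$ be the lower side of $e$, and $t$ its mass. Let $f_1,\ldots,f_d$ be the other valleys adjacent to this piece. Their lower sides $B_i$ have roots $y_i$, masses $m_i$ and $j_i$ peaks, where $j=1+\sum_ij_i$. We write $s_i=\min(m_i,x^*_{B_i})$.

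Let $g$ be the first edge on the way from $w$ to $e$, possibly $e$ itself. Let $C$ be the branch at $w$ formed by $g$ and its lower side, with no mass at $w$. By Lemma~\ref{lem:valley}(a) and $\alpha_C\le\alpha_B$,
\[
F_C(m_C)=c(g)\ge c(f)=F_B(m)\ge F_C(m).
\]
Since $m_C<m$, convexity gives $m_C<x_C^*\le x_B^*$, and so $m_C<s$. Also $c(e)>F_C(m)+\theta$, so Lemma~\ref{lem:desc} applies to $C$.

Suppose that $C$ contains $d'$ of the $B_i$ and $j_C$ peaks. We claim that
\begin{equation}\label{eq:claim}
\Phi(C)\ge1\ \hbox{ if }d'=0,\qquad \Phi(C)\ge j_C+1\ \hbox{ if }d'\ge1 .
\end{equation}
If $d'=0$, then \eqref{eq:desc} with $T=S$ and Lemma~\ref{lem:dual}(a) give $N(C,\mu_C)\ge1$. If $d'\ge2$, or if $d'=1$ and the branch in question satisfies (S1), the claim follows from Lemma~\ref{lem:add}(a). Two cases remain, in which $C$ contains only $B_1$ and $j_C=j_1+1$.
\begin{itemize}
\item Suppose that $B_1$ satisfies (S2), with $j_1=2k-1$. Then $N(C,0)\ge k$ by (R3). Let $\Omega$ be $C\setminus B_1$ with the mass $m_1-s_1$ at $y_1$, rooted at $w$. We have $c(e)>c(f_1)+\theta\ge F_{B_1}(s_1)+\theta$. Use \eqref{eq:desc} with the branch $B_1$ if $S$ contains it, and with the empty branch otherwise. Lemma~\ref{lem:dual}(a) then gives $N(\Omega,\mu_C)\ge1$. By (R2), $N(C,\mu_C)\ge k+1$, so $\Phi(C)\ge2k+1=j_C+1$.
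\item Suppose that $B_1$ satisfies (S3), with $j_1=2k-2$. If $N(C,0)<k$, then (R2) gives $N(C\setminus B_1,-\eta)=-1$, where the root is $y_1$. Lemmas~\ref{lem:dual}(b) and~\ref{lem:odd} then yield $c(e)\le c(f_1)+\theta$, which is false. So $\Phi(C)\ge2k=j_C+1$.
\end{itemize}
This proves \eqref{eq:claim}. We now pass from $C$ to $B$.

\emph{Case 1: $d\ge3$, or $d=2$ and $d'\le1$.} If $d\ge3$, apply Lemma~\ref{lem:add}(a) to the $B_i$. Otherwise apply it to $C$ and the $B_i$ outside $C$, using \eqref{eq:claim}. This gives (S1).

\emph{Case 2: $d=0$.} Here $j=1$ and $F_C(s)\le F_B(s)\le c(f)<c(e)-\theta$. By (R3) and Lemma~\ref{lem:leaf}, $N(B,s-m)\ge N(C,s-m_C)\ge1$. This is (S2).

\emph{Case 3: $d=d'\in\{1,2\}$.} Here $\Phi(C)\ge j+1$. If $j=2k-1$, then $N(B,s-m)\ge N(C,0)\ge k$, which is (S2).

If $j=2k-2$, then $N(C,\mu_C)\ge k$. Put $p=m_C$, $a=m-p$ and $\eta=\mu_C-a$. By (R3), $N(B,\eta)\ge k$. If $\eta\le0$, this gives (S1).

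Suppose that $\eta>0$. Let $z=m+\delta$ with $\delta$ as in \eqref{eq:s3}, and put $b=z-p\le\mu_C$. Since $p\le x_B^*$, we have $\alpha_B\ge h_wp^2/\sigma(p)$. By \eqref{eq:slope}, the slope of $F_B$ between $m$ and $z$ is at most
\[
\frac{h_w}{\sigma(p)}\Bigl[\Bigl(1+\frac a{1-m}\Bigr)\Bigl(1+\frac b{1-z}\Bigr)-\Bigl(1-\frac am\Bigr)\Bigl(1-\frac bz\Bigr)\Bigr]
\le\frac{h_w}{\sigma(p)}\Bigl[\frac a{v(m)}+\frac b{v(z)}\Bigr].
\]
As $p\le m\le z\le\frac12$, this is at most $\theta(a+b)/\mu_C^2\le\theta/(\mu_C-a)=\theta/\eta$. So (S3) holds.

\emph{Case 4: $d=1$ and $d'=0$.} Here $j=j_1+1$. If $B_1$ satisfies (S1), then so does $B$, by \eqref{eq:claim} and Lemma~\ref{lem:add}(a). If $B_1$ satisfies (S3), with $j_1=2k-2$, then $N^\circ(B_1)\ge k$ and $N^\circ(C)\ge1$. So (R3) gives $N(B,s-m)\ge k$, which is (S2).

Finally, let $B_1$ satisfy (S2), with $j_1=2k-1$, so that $j=2(k+1)-2$. By Lemma~\ref{lem:desc}, $\gamma=\Gamma_w(\ones_S)$ satisfies \eqref{eq:drop} and $\gamma>\theta(t+t^2/\mu_C)$. Choose $\gamma_0<\gamma$ for which both inequalities still hold, and define $\eta\in(0,\mu_C)$ by $\gamma_0=\theta(t+t^2/\eta)$. By Lemma~\ref{lem:dual}(a), $N(C,\eta)\ge1$. So $N(B,\eta)\ge k+1$ by (R3).

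It remains to check \eqref{eq:s3}. By \eqref{eq:drop} and \eqref{eq:slope},
\[
\frac{h_w-\gamma_0}{(1-t)(1-m)}<\frac{\gamma_0}{tm}-\frac\theta{m-t}<\frac{\theta t}{\eta m}.
\]
Since $\alpha_B\ge\gamma_0$, the slope of $F_B$ between $m$ and $z=m+\delta$ is at most
\[
\frac{\theta t}{\eta m}\Bigl(\frac{1-t}{1-z}-\frac{\eta+t}{z}\Bigr)\le\frac\theta\eta\cdot\frac tm\Bigl(2-\frac tm\Bigr)\le\frac\theta\eta .
\]
Here we used $z\le\frac12$ and $(\eta+t)/z\ge(\delta+t)/(\delta+m)\ge t/m$. So (S3) holds.
\end{proof}

\subsection{The piece containing the centroid}
\begin{proof}[Proof of Theorem~\ref{th:tree}]
Let $e$ be the peak of the piece containing the centroid. Let $f_1,\ldots,f_d$ be the adjacent valleys, with $B_i,y_i,m_i,s_i,j_i$ as above. Then $d\ge1$ and $M=1+\sum_ij_i$.

If $d\ge3$, then \eqref{eq:goal} follows from Proposition~\ref{prop:ind} and Lemma~\ref{lem:add}(b). If $d=1$, Lemma~\ref{lem:leaf} gives $N(\bar B_1,0)\ge1$. Then (R2) yields $2N\ge2N(B_1,0)+2\ge\Phi(B_1)+1\ge M+1$.

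Let $d=2$. Lemma~\ref{lem:add}(b) gives $2N\ge M$. Suppose, for a contradiction, that $2N=M$. Then $\Phi(B_i)=j_i+1$ for $i=1,2$, and exactly one of these numbers is odd. We may assume that $B_1$ satisfies (S3) with parameters $k_1,\eta$, and that $B_2$ satisfies (S2) with parameter $k_2$. Then $N=k_1+k_2-1$.

Let $\Omega$ be what is left of $G$ after removing $B_1$ and $B_2$, with mass $0$ at $y_1$ and mass $m_2-s_2$ at $y_2$. Root it at $y_1$. By (R2), $N(\Omega,-\eta)=-1$. So Lemma~\ref{lem:dual}(b) gives
\begin{equation}\label{eq:root}
\Gamma_{y_1}(\phi)\le\theta(\|\phi\|^2-\bar\phi^2/\eta)\quad\hbox{for all $\phi$ on $\Omega$.}
\end{equation}
Let $S$ be the lower side of $e$, with root $w$ and mass $t\le\frac12$. There are three possibilities.

\emph{$S$ does not contain $B_2$.} Then \eqref{eq:root} and Lemma~\ref{lem:odd} give $c(e)\le c(f_1)+\theta$, which is false.

\emph{$S$ contains $B_1$ and $B_2$.} Applying \eqref{eq:root} to the indicator of the other side of $e$ gives $1-t\le\eta\le\mu_{B_1}$. Therefore
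\[
c(e)\le\frac{h_w}{\omega(t)}\le\frac{h_{y_1}}{\omega(t)}
=\frac{\theta\,v(m_1)\sigma(m_1)}{\mu_{B_1}^2\,\omega(t)}\le\frac{\theta\,v(t)}{(1-t)^2\omega(t)}=\theta,
\]
which is false.

\emph{$S$ contains $B_2$ but not $B_1$.} Apply Lemma~\ref{lem:asc} to $B_2\subset S$ with $s=s_2$, obtaining $T,\delta,\varrho$. Since $L_S-R_S=c(e)-2R_S$, inequality \eqref{eq:asc} reads
\[
\varrho>\frac{c(e)-\theta}{2v(t)}-\frac{\beta_S}{(1-t)^2}+\frac\theta{1-t}.
\]
Let $\phi$ equal $1/\delta$ on $T$ and $-1/(1-t)$ on the rest of $\Omega$. Then $\|\phi\|^2\le1/\delta+1/(1-t)$. On each edge $g$ of $\Omega$ outside $S$, the flow of $\phi$ to $y_1$ has absolute value $\pi(S_{g,w})/(1-t)$, with the mass computed in $G$. These edges contribute $(\beta_S-\alpha_{B_1})/(1-t)^2$ to the energy. So \eqref{eq:root} gives
\[
0\ge\varrho+\frac{\beta_S-\alpha_{B_1}}{(1-t)^2}-\frac\theta{1-t}>\frac{c(e)-\theta}{2v(t)}-\frac{\alpha_{B_1}}{(1-t)^2}.
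\]
It follows that
\begin{equation}\label{eq:last}
c(f_1)<c(e)-\theta<2\alpha_{B_1}\omega(t).
\end{equation}

Now apply \eqref{eq:up}, with the vertex $y_1$, to the other side of $e$. This side contains $B_1$ and has mass $1-t\ge\frac12$. Hence $F_{B_1}(1-t)\ge c(e)>F_{B_1}(m_1)$. By \eqref{eq:slope}, this means $R_{B_1}>\alpha_{B_1}\omega(t)$. Also $L_{B_1}\ge\alpha_{B_1}\ge\alpha_{B_1}\omega(t)$. So $c(f_1)>2\alpha_{B_1}\omega(t)$, contradicting \eqref{eq:last}. This completes the proof of \eqref{eq:goal}.
\end{proof}

\section{Some examples}\label{sec:ex}
The first example shows that several peaks occur in very simple graphs. The other two show that Theorems~\ref{th:path} and~\ref{th:tree} are sharp.

\begin{example}\label{ex:spider}
Consider the unweighted tree formed by three branches of length $p$. Let $c(i)$ be the centrality of the $i$th edge from the centre. The formula of \cite[Section 6]{bklm} gives
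\[
c(2)-c(1)=\frac{16p^3}{(4p+1)(4p+3)}-\frac23(p+2)>\frac{p-7}3 .
\]
For $p\ge7$, each branch therefore carries its own peak, although the edges at the centre give the most balanced cuts.
\end{example}

\begin{example}\label{ex:const}
In \eqref{eq:peakon} take $2J-1$ edges with $q_i=i/\varepsilon$. Let $p_i=1$ for odd $i$ and $p_i=\varepsilon$ for even $i$. As $\varepsilon\to0$, both $\Pi_k$ and $\tau_k$ tend to $1$ for $k\le J$, and to $0$ for $k>J$. So the constant $1$ cannot be lowered in Theorem~\ref{th:path}. Taking $J=2k-2$ shows the same for Theorem~\ref{th:tree}.
\end{example}

\begin{example}\label{ex:index}
We show that $\Pi_{2k-3}/\tau_k$ is unbounded on trees for every $k\ge3$. Let $\ell=k-1$ and $0<\varepsilon<1/(2\ell)$. Take a full binary tree with $\ell$ leaves and subdivide each of its $2\ell-2$ edges. Join its top vertex to a new vertex $w_0$.

Give weight $1$ to the leaves, a small weight $\xi$ to the subdividing vertices, and weight $0$ to the branching vertices. Give resistance $1$ to the edges at the leaves, $\varepsilon$ to the edge at $w_0$, and $0$ to the others. Let $S_e$ be the side of $e$ away from $w_0$, and let $\mathsf m$ denote total weight.

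Take as masses the weights multiplied by $\zeta$, with the remaining mass at $w_0$, and divide the resistances by $\zeta$. As $\zeta\to0$, formula \eqref{eq:gram} holds in the limit with $K_{eg}$ replaced by $\mathsf m(S_e\cap S_g)$. The centralities and the relaxation times are continuous in the data, so the zero values may be replaced by small positive ones. It is therefore enough to compute in the limit.

An edge with $i$ leaves and $a$ subdividing vertices below it has centrality
\[
\frac{i}{i+a\xi}+\varepsilon(i+a\xi)=1+\varepsilon i-a\xi\Bigl(\frac1i-\varepsilon\Bigr)+O(\xi^2).
\]
Consider the edge at $w_0$ and the lower halves of the subdivided edges, which are $2\ell-1=2k-3$ edges in all. For small $\xi$, each of them exceeds every adjacent edge by more than $\xi/(3\ell)$. Hence $\Pi_{2k-3}\ge\xi/(3\ell)$.

The nonzero $\tau_i$ are the nonzero eigenvalues of the form $\sum_gr_g(\sum_{x\in S_g}\mathsf m_x\phi_x)^2$ relative to $\sum_x\mathsf m_x\phi_x^2$. On the vectors vanishing at the $\ell$ leaves, only the edge at $w_0$ contributes, and the ratio of the two forms is at most $2\ell\varepsilon\xi$. So $\tau_k\le2\ell\varepsilon\xi$ and
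\[
\Pi_{2k-3}/\tau_k\ge1/(6\ell^2\varepsilon),
\]
which is unbounded as $\varepsilon\to0$. For $\tau_k<\theta<\Pi_{2k-3}$, Theorem~\ref{th:tree} shows that such a tree has exactly $N=k-1$ relaxation times and $2N-1$ prominences above $\theta$.
\end{example}

\section{Conclusions}\label{sec:conc}
The bound $c(e)\le1/(1-\lambda_{n-1})$ of \cite{bklm} is the first of a family of inequalities between the peaks of the cut-edge centrality and the relaxation times. The inequalities for partial sums, and the one for the second peak, hold in every graph. On one-path graphs each peak of prominence above a threshold requires its own relaxation time above that threshold. On trees, $N\ge1$ such relaxation times can support $2N-1$ such peaks, and no more.

Two questions are left open. We do not know whether $\Pi_{2k-2}\le\tau_k$ holds for $k\ge3$ in graphs with cycles. Also, the examples showing sharpness use weights and loops, and we have not determined whether the bounds can be improved for unweighted trees without loops.

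\end{document}
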